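# How Far Must the Camera Turn? Uniqueness and a Sharp Stability Threshold for Dynamic SPECT

Claude

*Autonomous unpublished manuscript*

*Abstract*— We study the continuous planar model of dynamic SPECT with one uniformly rotating camera head, without scatter or collimator blur. For every known bounded attenuation, an arbitrarily short scan determines an activity which is a mixture of decaying exponentials at each point. If decay alone is assumed, no scan suffices.

Next let the attenuation be smooth and known, and let the activity be a constant plus $m$ exponentials with positive amplitudes and distinct rates. There are then $p=2m+1$ unknown functions. On Sobolev balls of order $\beta>1$, their reconstruction is Lipschitz stable if and only if the camera makes at least $p$ half-turns. From this angle on, the minimax error at dose $n$ has order $n^{-\beta/(2\beta+3)}$, as in static tomography. Below it the error decays more slowly than any power of $n$, and it equals $(\log n)^{-\beta+o(1)}$ if the attenuation is constant on some disc. Finally, on compact classes of smooth objects with suitably varying rates, and with attenuation supported strictly inside the active region, finitely many turns also determine the attenuation, with Lipschitz stability.

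## I. INTRODUCTION

In single photon emission computed tomography (SPECT), a camera travels around the patient and counts the photons emitted by a tracer. A single head sees one direction at a time. If the tracer washes out during the scan, every projection shows a different object, and a movie has to be recovered from one view of each frame.

Bauschke, Noll, Celler, and Borwein [2] set out to do this with an ordinary single-head camera turning slowly through 180°. They considered three models for the activity at a point: two exponentials plus a constant, a general mixture of exponentials, and an arbitrary decreasing curve. They developed EM algorithms and recommended the third model, while observing that its likelihood typically has many maximizers. Their work leaves open which models are determined by the data, and how far the camera must turn before the reconstruction tolerates noise.

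Earlier answers concern discretized or band-limited problems. The stability of discretized systems is studied in [3], and acquisition protocols are compared by simulation in [5]. Sampling theories based on band limits are given in [23] and [17]. Rank conditions for a finite separable model appear in [13], where progressive rotation is found to be numerically almost singular. Kinetic parameters are identified from already reconstructed time curves in [11]. For a static source, injectivity of the attenuated Radon transform is due to [1] and [19], and stability for a 180° scan to [20]. We know of no corresponding results for unknown, spatially varying washout rates.

This paper answers both questions in the continuous model. For known bounded attenuation, the two exponential models are determined by any scan, however short, and the monotone model by none. For known smooth attenuation and a nondegenerate exponential model with $p$ parameter maps in a Sobolev ball, stability sets in at exactly $p\cdot180^\circ$. For the five-parameter model of [2] this is **900°**. At that angle the whole movie can be estimated at the minimax rate of one static image. At any smaller angle no estimator attains a polynomial rate.

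It is also mentioned in [2] that attenuation and source might be estimated together. In the static case this problem is never elliptic and can have infinitely many solutions [21]. Positive results are local [21], assume piecewise constant attenuation [12], or use scattered photons [6]. We show that washout can remove the obstruction. If the rates vary along the boundary and along every relevant chord, and the attenuation is supported strictly inside the active region, a sufficiently long scan gives global Lipschitz stability on compact classes of smooth objects.

## II. PROBABILISTIC MODEL

We consider one slice, with activity $f(x,t)$ supported in the closure of the open unit disc $D$. Time is measured by the angle of rotation. At time $t\in[0,T]$ the camera accepts photons of direction $\theta(t)=(\cos t,\sin t)$, and we put $\theta^\perp(t)=(-\sin t,\cos t)$. The attenuation $\mu$ is real, bounded, measurable, and compactly supported. Let

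$$a(x,t)=\exp\Big(-\int_0^\infty\mu(x+r\theta(t))\,dr\Big),\qquad (RH)(t,s)=\int H(s\theta^\perp(t)+r\theta(t),t)\,dr,$$

where functions $H(\cdot,t)$ on $D$ are extended by zero. The exact data are

$$g=R(af).\tag{1}$$

The recorded events form a Poisson process $Y$ on $[0,T]\times[-1,1]$ with intensity $ng$, where $n$ is the dose.

We write $\|\cdot\|$ for the norm of $L^2(D)$, and $c,C$ for positive constants which may change from line to line. The Fourier transform of $RH$ in $s$, at frequency $\sigma$, is $\hat H(\sigma\theta^\perp(t),t)$. Data are measured in the norm

$$\|h\|_T^2=\int_0^T\!\!\int|\sigma|\,|\hat h(t,\sigma)|^2\,d\sigma\,dt .$$

This is the natural choice, since $\|RH\|_\pi=2\pi\|H\|$ for static $H$.

Let $U_d$ be the Chebyshev polynomials of the second kind. For $h$ supported in $|s|\le1$, put $c_d(t)=\int h(t,s)U_d(s)\,ds$. Then

$$h=\frac2\pi\sqrt{1-s^2}\sum_{d\ge0}c_d(t)U_d(s),\qquad \|h\|_T^2=4\sum_{d\ge0}(d+1)\|c_d\|_{L^2(0,T)}^2 .\tag{2}$$

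In particular, $\|\cdot\|_T$ dominates the $L^2$ norm. Formula (2) and the next lemma are derived from classical facts in the Appendix.

**Lemma 1:** Let $\beta\ge0$ and let $j\ge0$ be an integer. The coefficients of $h=RH$ satisfy

$$\sum_d(d+1)^{2\beta+1-2j}\|c_d^{(j)}\|^2_{L^2(0,T)}\le C\max_{l\le j+1}\ \sup_{0\le t\le T}\|\partial_t^lH(\cdot,t)\|^2_{H^\beta(D)} .$$

In particular, $\|RH\|_T\le C\sup_t(\|H\|+\|\partial_tH\|)$.

## III. KINETIC MODELS

The *monotone model* asks only that $f$ be nonnegative and decreasing in $t$. The *mixture model* is

$$f(x,t)=\int_{[0,\infty)}e^{-\lambda t}\,d\nu_x(\lambda),\qquad \nu_x\ge0,\quad f(\cdot,0)\in L^2(D).\tag{3}$$

The *compartmental model*, with $m\ge1$ and $p=2m+1$, is

$$f(x,t)=\Phi(q(x),t),\qquad \Phi(q,t)=A_0+\sum_{l=1}^mA_le^{-\lambda_lt}.\tag{4}$$

Here $q=(A_0,\dots,A_m,\lambda_1,\dots,\lambda_m)$ takes values in

$$Q=\{A_0\ge0,\quad A_1,\dots,A_m>0,\quad 0<\lambda_1<\dots<\lambda_m\}.$$

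We write $g_q$ for the data of (4). The case treated in [2] is $m=2$.

The monotone model can be settled at once.

**Proposition 1:** For every $\mu$ there are distinct positive activities, strictly decreasing in $t$, whose data agree for all $t\ge0$.

*Proof:* Take $0\ne\chi\in C_c^\infty(D)$ and set $h=e^{-2t}(\theta(t)\cdot\nabla+\mu)\chi$. Since $\theta\cdot\nabla a=\mu a$, we have $ah=e^{-2t}\theta\cdot\nabla(a\chi)$, and so $R(ah)=0$. For small $\varepsilon$, the activities $e^{-t}$ and $e^{-t}+\varepsilon h$ on $D$ are as required. □

For (4) we need the classical fact behind Prony's method.

**Lemma 2:** For real $\varphi$, the map $q\mapsto(\Phi(q,\varphi+j\pi))_{j=0}^{p-1}$ is one to one on $Q$ and has invertible Jacobian there. It is therefore bi-Lipschitz on compact subsets of $Q$.

*Proof:* By Rolle's theorem, a nontrivial real sum $\sum P_l(t)e^{-\gamma_lt}$ with distinct $\gamma_l$ has fewer than $\sum(1+\deg P_l)$ real zeros. This number is at most $p$ both for $\Phi(q^1,t)-\Phi(q^2,t)$ and for $\partial_q\Phi(q,t)\,z$, $z\in\mathbb R^p$. □

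For the quantitative results, fix $\beta>1$, a compact set $Q_0\subset Q$ with an interior point $q^0$, and a number $M>\|q^0\|_{H^\beta(D)}$. Define

$$\mathcal P=\{q:\bar D\to Q_0\ :\ \|q\|_{H^\beta(D)}\le M\},$$

$$\omega_T(\varepsilon)=\sup\{\|q^1-q^2\|:\ q^1,q^2\in\mathcal P,\ \|g_{q^1}-g_{q^2}\|_T\le\varepsilon\}.$$

The set $\mathcal P$ is compact in $C(\bar D)$. Since $H^\beta(D)$ is an algebra, $\Phi(q,t)$ and each of its time derivatives are bounded in $H^\beta(D)$ for $q\in\mathcal P$ and bounded $t$.

## IV. UNIQUENESS

Following Novikov [19], we make the direction $\theta(t)$ complex. Here the same variable $t$ also drives the kinetics. The first lemma is his construction, in the form we need.

**Lemma 3:** For $\operatorname{Im}t>0$ there are operators $G_t$ on $L^2(D)$ and functions $E(\cdot,t)\in L^\infty(D)$, holomorphic and $2\pi$-periodic in $t$, such that in $D$

$$\theta(t)\cdot\nabla G_th=h,\qquad \|G_t\|\le4e^{-\operatorname{Im}t},\qquad \theta(t)\cdot\nabla E=\mu E,\qquad C^{-1}\le|E|\le C.$$

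If $\mu$ is smooth, then $E$ is smooth on $\bar D\times\{\operatorname{Im}t\ge0\}$, with all derivatives bounded.

*Proof:* The elliptic operator $\theta(t)\cdot\nabla$ has the fundamental solution $K_t(x)=(2\pi i\,x\cdot\theta^\perp(t))^{-1}$. Put $G_th=K_t*h$. After a rotation we may take $t=iy$, so that

$$K_t(x)=\frac1{2\pi(x_1\sinh y+ix_2\cosh y)}.$$

Its Fourier transform in $x_2$ has modulus at most $1/\cosh y$. Since $D\subset\{|x_1|<1\}$, this gives $\|G_t\|\le2/\cosh y$.

Put $w=K_t*\mu$ and $E=e^w$. Let $b_l(x)$ be the Fourier coefficients in $\varphi$ of the real bounded function $b(x,\varphi)=\int_0^\infty\mu(x-r\theta(\varphi))\,dr$. Polar coordinates give

$$w(x,t)=\frac1{2\pi}\int_0^{2\pi}\frac{b(x,\varphi)}{i\sin(\varphi-t)}\,d\varphi=2\sum_{l>0\text{ odd}}b_l(x)e^{ilt}.$$

Thus $\operatorname{Re}w$ is the Poisson integral of $(b(x,\varphi)-b(x,\varphi+\pi))/2$, and is bounded. For smooth $\mu$, the $b_l$ and their derivatives decay rapidly in $l$. □

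A bounded holomorphic function with values in $L^2(D)$ has vertical limits at almost every real $t$. The equation for $E$ passes to the limit. Hence

$$E(x,t)=Z(t,x\cdot\theta^\perp(t))\,a(x,t)\quad\text{for a.e. real }t,\tag{5}$$

with $Z$ and $1/Z$ bounded.

**Theorem 1:** Let $\mu$ be real, bounded, measurable, and compactly supported. Let $t\mapsto f(\cdot,t)\in L^2(D)$ be holomorphic for $\operatorname{Re}t>0$ and real for $t>0$. Suppose that for some $B$ and some $\kappa<1$,

$$\|f(\cdot,t)\|\le Ce^{B\operatorname{Re}t+\kappa|\operatorname{Im}t|}.\tag{6}$$

If $g(t,\cdot)=0$ on a set of positive times of positive measure, then $f=0$. In particular, for known $\mu$ and any $T>0$, the data determine $f$ in model (3), and they determine a bounded measurable $q$ in model (4).

*Proof:* We first show that the data vanish at almost all times. The moments

$$\int_Df(x,t)E(x,t)\,(x\cdot\theta^\perp(t))^j\,dx,\qquad j=0,1,\dots,$$

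are holomorphic in the open first quadrant and bounded on its bounded subsets. By (5), their boundary values are $\int Z(t,s)g(t,s)s^j\,ds$. These vanish on a set of positive measure, so the moments vanish identically by the Riesz uniqueness theorem [9]. By the Weierstrass theorem, $g(t,\cdot)=0$ for almost every $t>0$.

Now introduce the photon flux

$$u(x,t)=\frac1{a(x,t)}\int_{-\infty}^0(af)(x+r\theta(t),t)\,dr .\tag{7}$$

It is real and solves $\theta\cdot\nabla u+\mu u=f$. When $g(t,\cdot)=0$, it vanishes at both ends of almost every chord of $D$ with direction $\theta(t)$.

Fix a real $\chi\in L^2(D)$ and put $\psi=-E\,G_t(\chi/E)$. Then

$$-\theta\cdot\nabla\psi+\mu\psi=\chi,\qquad\|\psi(\cdot,t)\|\le Ce^{-\operatorname{Im}t}.$$

The equation again passes to almost every real $t$. The function $V(t)=\int_Df\psi\,dx$ is holomorphic in the quadrant and bounded on bounded sets. Integration by parts along chords gives its boundary values:

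$$V(t)=\int_Du(x,t)\chi(x)\,dx\quad\text{for a.e. }t>0 .$$

These are real. By reflection, $V$ extends holomorphically to $\operatorname{Re}t>0$, where

$$|e^{-Bt}V(t)|\le Ce^{-(1-\kappa)|\operatorname{Im}t|}.$$

A nonzero bounded holomorphic function $F$ on this half-plane satisfies $\int\log|F(1+iy)|\,(1+y^2)^{-1}dy>-\infty$ [9]. Therefore $V=0$. Letting $\chi$ run through a countable dense set, we obtain $u(\cdot,t)=0$ for almost every $t$, and so $f=0$.

The difference of two activities (3) satisfies (6) with $B=\kappa=0$. The statement about $q$ follows from Lemma 2. □

*Remark:* The condition $\kappa<1$ is sharp, since the function $h$ of Proposition 1 satisfies (6) with $\kappa=1$. In physical terms, the camera must turn faster than the tracer oscillates.

*Remark:* The theorem also covers $f(\cdot,t)=e^{-tS}f_0$, where $S$ is any real self-adjoint operator on $L^2(D)$ which is bounded below. Neither $S$ nor $f_0$ need be known. Thus the tracer may diffuse between voxels with an unknown diffusion coefficient.

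## V. LONG SCANS

From now on $\mu\in C_c^\infty(\mathbb R^2)$. We use the familiar principle that injectivity and ellipticity imply stability (cf. [8]). The abrupt end of the scan produces a discontinuous symbol, which needs a separate argument at $T=p\pi$. For static sources this difficulty was treated in [20].

Write $\xi\neq0$ as $\sigma\theta^\perp(\varphi(\xi))$ with $\sigma\in\mathbb R$ and $0\le\varphi(\xi)<\pi$. A *weight* is a matrix function $W(x,\varphi)$ such that $W$ and $\partial_\varphi W$ are continuous on $\bar D\times[0,\pi]$. Its norm is $\sup(|W|+|\partial_\varphi W|)$. For vector-valued $F\in L^2(D)$ put

$$\mathcal A_WF(\xi)=\int_De^{-ix\cdot\xi}\,W(x,\varphi(\xi))F(x)\,dx .$$

Then

$$\mathcal A_WF=\widehat{W(\cdot,0)F}+\int_0^\pi1_{\{\varphi(\xi)>\tau\}}\,\widehat{\partial_\varphi W(\cdot,\tau)F}\,d\tau .\tag{8}$$

So the norm of $\mathcal A_W:L^2(D)\to L^2(\mathbb R^2)$ is at most a constant times that of $W$. If $W$ has the rows $w(x,\varphi+j\pi)$, $0\le j<J$, polar coordinates give

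$$\|\mathcal A_WF\|_{L^2(\mathbb R^2)}=\|R(wF)\|_{J\pi}.\tag{9}$$

**Lemma 4:** Suppose the weight $W$ has full column rank everywhere. If $F_k\to0$ weakly in $L^2(D)$ and $\mathcal A_WF_k\to0$ in norm, then $\|F_k\|\to0$.

*Proof:* We first show that

$$(1+|\xi_1|)^{-1}\hat F_k\to0\quad\text{in }L^2(\mathbb R^2).\tag{10}$$

Put $H_k=W(\cdot,0)F_k$ and $S=\{|\xi_1|<1,\ \xi_1\xi_2<0\}$. On $S\cap\{\varphi\le\delta\}$, the difference $\mathcal A_WF_k-\hat H_k$ has $L^2$ norm at most $C\delta$, by (8). The set $S\cap\{\varphi>\delta\}$ is bounded, and there $\hat H_k\to0$ pointwise and boundedly. Hence $\hat H_k\to0$ in $L^2(S)$.

For either half-line $\mathbb R_\pm$, the functions $\xi_1\mapsto\hat H_k(\xi_1,\cdot)\in L^2(\mathbb R_\pm)$ are entire and locally uniformly bounded. We have just seen that they tend to zero in mean square on an interval. They therefore tend to zero locally uniformly: pair them with arbitrary unit vectors depending on $k$, and apply Montel's theorem. Thus $\hat H_k\to0$ in $L^2$ on every strip $|\xi_1|\le K$, which is (10) for $H_k$.

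For bounded sequences in $L^2(D)$, property (10) is preserved under multiplication by a function in $C_c^\infty(\mathbb R^2)$. This follows from Young's inequality and $(1+|\xi_1|)^{-1}\le(1+|\xi-\eta|)(1+|\eta_1|)^{-1}$. By approximation, the same holds for functions continuous on $\bar D$. Multiplying $H_k$ by a continuous left inverse of $W(\cdot,0)$ proves (10).

Next we claim that for any two weights $W',V$ of the same shape as $W$,

$$\langle\mathcal A_{W'}F_k,\mathcal A_VF_k\rangle-\langle\mathcal A_{V^*W'}F_k,\hat F_k\rangle\to0 .\tag{11}$$

By sesquilinearity and density we may take $W'=W_1(x)b_1(\varphi)$ and $V=V_1(x)b_2(\varphi)$, with $W_1,V_1\in C_c^\infty(\mathbb R^2)$ and $b_1,b_2$ smooth. Put $b(\xi)=(b_1\bar b_2)(\varphi(\xi))$. Up to a constant, (11) is then the inner product of $F_k$ with the commutator of $V_1^*$ and the Fourier multiplier $b$, applied to $W_1F_k$.

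The function $b$ is bounded, and $|\nabla b|\le C/|\xi|$ off the line $\xi_1=0$. Consequently

$$|b(\xi)-b(\eta)|\le C\,\frac{1+|\xi-\eta|}{1+|\eta_1|}.$$

Since the Fourier transform of $V_1^*$ decays rapidly, Young's inequality and (10) for $W_1F_k$ prove (11). The choice $W'=W$, $V=W(W^*W)^{-1}$ now gives $\|\hat F_k\|_{L^2}\to0$. □

**Theorem 2:** Let $\mu\in C_c^\infty(\mathbb R^2)$ be known and let $T\ge p\pi$. For every compact $\mathcal K\subset C(\bar D;Q)$ there are $c,C>0$ such that

$$c\|q^1-q^2\|\le\|g_{q^1}-g_{q^2}\|_T\le C\|q^1-q^2\|\qquad(q^1,q^2\in\mathcal K).$$

In particular, $\omega_T(\varepsilon)\le C\varepsilon$.

*Proof:* We have $g_{q^1}-g_{q^2}=R(w\,(q^1-q^2))$ with the row vector

$$w=a\int_0^1\partial_q\Phi(q^2+\tau(q^1-q^2),t)\,d\tau .\tag{12}$$

Lemma 1 gives the upper bound.

Suppose there are pairs $q_k^1\ne q_k^2$ with $\|g_{q^1_k}-g_{q^2_k}\|_T/\|q^1_k-q^2_k\|\to0$. We may assume that both sequences converge uniformly. Their limits have the same data, so by Theorem 1 they equal one map $q$. The rows (12) therefore converge uniformly, together with their time derivatives, to $w=a\,\partial_q\Phi(q,t)$.

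The normalized differences $F_k=(q^1_k-q^2_k)/\|q^1_k-q^2_k\|$ then satisfy $\|R(wF_k)\|_T\to0$. Let $F$ be a weak limit point. The activity $\partial_q\Phi(q,t)F$ has zero data, and its norm is at most $C(1+|t|)$ for $\operatorname{Re}t>0$. Theorem 1 and Lemma 2 give $F=0$.

By Lemma 2, the matrix with rows $w(x,\varphi+j\pi)$, $0\le j<p$, is invertible. Now (9) and Lemma 4 give $\|F_k\|\to0$, a contradiction. □

## VI. SHORT SCANS

For arbitrary $T$ we still have a logarithmic estimate. The next section shows that its exponent cannot be improved in general.

**Theorem 3:** Let $\mu\in C_c^\infty(\mathbb R^2)$ be known and let $T>0$. For every $0<\eta<1$ and all small $\varepsilon$,

$$\omega_T(\varepsilon)\le C\,(\log1/\varepsilon)^{-\beta(1-\eta)} .$$

*Proof:* Let $f=\Phi(q^1,t)-\Phi(q^2,t)$ with $q^1,q^2\in\mathcal P$ and $\|R(af)\|_T\le\varepsilon=e^{-L}$. Separate time from angle by setting

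$$c_d(t,\varphi)=\int_Df(x,t)E(x,\varphi)\,U_d(x\cdot\theta^\perp(\varphi))\,dx .$$

Call a quantity *negligible* if it is $O(L^{-k})$ for every $k$, uniformly in $q^1,q^2$, in $d<L^{1-\eta}$, and in the indicated ranges of the other variables.

*1) $c_d(t,t)$ is negligible for $1\le t\le(\log L)^2$.*

The function $e^{idt}U_d(x\cdot\theta^\perp(t))$ is a polynomial of degree at most $2d$ in $e^{it}$, bounded by $d+1$ for real $t$. By Bernstein's inequality and the maximum principle, there is a constant $C_0$ such that

$$F(t)=\frac{e^{idt}c_d(t,t)}{C_0(d+1)}\quad\text{satisfies}\quad|F|\le1,\quad|F^{(k)}|\le C_k(d+1)^k$$

on the closed first quadrant. By (5), $\|F\|_{L^2(0,T)}\le C\varepsilon$.

The Poisson kernel of the quadrant, for the point $t+iy$ and the boundary point $\tau>0$, is $4ty\tau/(\pi|(t+iy)^2-\tau^2|^2)$. The function $\log|F|$ is subharmonic and nonpositive. Using Jensen's inequality in the last step, we get for $0<y\le1$

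$$\log|F(t+iy)|\le\frac{cy}{(\log L)^8}\int_{T/2}^T\log|F(\tau)|\,d\tau\le-\frac{c'yL}{(\log L)^8}.$$

Take $y=L^{-1+\eta/2}$ and fix $k$. Then $F(t+ijy)$ is negligible for $j=1,\dots,k$. The $k$th finite difference satisfies

$$\Big|\sum_{j=0}^k(-1)^j\binom kjF(t+ijy)\Big|\le C_k(y(d+1))^k\le C_k'L^{-k\eta/2}.$$

Since $k$ is arbitrary, $F(t)$ is negligible, and so is $c_d(t,t)$.

*2) $c_d(t,\varphi)$ is negligible for $0\le t\le p\pi$ and $2\pi\le\varphi\le3\pi$.*

Let $\Lambda$ bound all rates in $Q_0$. For fixed $\varphi$ we have $c_d(t,\varphi)=\int e^{-\lambda t}d\nu(\lambda)$, where $\nu$ is a complex measure on $[0,\Lambda]$ of total variation at most $C(d+1)$. Put $z=e^{-2\pi\lambda}$ and $\alpha=(t-\varphi)/2\pi$, so that $e^{-\lambda t}=e^{-\lambda\varphi}z^\alpha$.

The Taylor polynomial of $z^\alpha$ at $z=1$ of degree $J$ has error at most $C\vartheta^J$ on $[e^{-2\pi\Lambda},1]$, for a fixed $\vartheta<1$. The absolute values of its coefficients in powers of $z$ sum to at most $C3^J$. By periodicity in the second argument,

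$$|c_d(t,\varphi)|\le CL\vartheta^J+C3^J\max_{0\le j\le J}|c_d(\varphi+2\pi j,\varphi+2\pi j)| .$$

Take $J=\lceil B\log L\rceil$ with an arbitrarily large constant $B$, and apply step 1).

*3) Reconstruction of each frame.*

Real static functions $h$ satisfy $\|h\|\le C\|R(Eh)\|_\pi$. Otherwise there are unit vectors $h_k$ with $\|R(Eh_k)\|_\pi\to0$. They tend weakly to zero by (5) and Theorem 1, which contradicts Lemma 4.

Apply this to $h=f(\cdot,t)$, $0\le t\le p\pi$. By (2) and periodicity,

$$\|f(\cdot,t)\|^2\le C\sum_d(d+1)\int_{2\pi}^{3\pi}|c_d(t,\varphi)|^2\,d\varphi .$$

The terms with $d<L^{1-\eta}$ have negligible sum. Lemma 1, applied to $H(x,\varphi)=f(x,t)E(x,\varphi)$, bounds the remaining sum by $CL^{-2\beta(1-\eta)}$. Using $t=0,\pi,\dots,(p-1)\pi$ in Lemma 2 finishes the proof. □

## VII. INVISIBLE OSCILLATIONS

If $T<p\pi$, some direction is seen fewer than $p$ times, and the linearized problem has almost invisible oscillations. This does not yet exclude Hölder stability. An oscillation of amplitude $\varepsilon$ creates a mean term and higher harmonics of sizes $\varepsilon^2,\varepsilon^3,\dots$, which are in general visible.

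We remove the mean term by comparing two oscillations of opposite phase. We make all other harmonics invisible at once by solving an equation in a Banach algebra. Periodic profiles in a Wiener algebra are a device borrowed from nonlinear geometric optics [15].

We start with a polynomial attenuation $P$. Put

$$a_P(x,t)=\exp\int_0^{x\cdot\theta}P\big((x\cdot\theta^\perp)\theta^\perp+r\theta\big)\,dr .$$

Then $\theta\cdot\nabla a_P=Pa_P$, and $\log a_P$ is a polynomial in $x$, $\cos t$, and $\sin t$.

**Proposition 2:** Fix $T<p\pi$, $0<\gamma<1$, and integers $b,J\ge0$. Let $P$ be a real polynomial of degree at most $J$ with coefficients bounded by $1$. For all $N\ge N_0$ and $0<\varepsilon\le\varepsilon_0$ there are $v^\pm\in C_c^b(D;\mathbb R^p)$ with

$$\|v^\pm\|_{C^j}\le C\varepsilon N^j\quad(0\le j\le b),\qquad\|v^+-v^-\|\ge c\varepsilon,$$

such that $h=a_P\,[\Phi(q^0+v^+,t)-\Phi(q^0+v^-,t)]$ satisfies

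$$\|Rh\|_{L^2((0,T)\times\mathbb R)}\le Ce^{-cN^\gamma}.$$

The positive constants $N_0,\varepsilon_0,c,C$ do not depend on $P$, $N$, or $\varepsilon$.

*Proof:* *1) Geometry.* Choose $\varphi_0\in(0,\pi)$ with $\varphi_0+(p-1)\pi>T$. Put $t_j=\varphi_0+j\pi$ and $\mathbf e=\theta^\perp(\varphi_0)$. For small $\zeta\in\mathbb R^2$, the vector $\mathbf e+\zeta$ is parallel to $\theta^\perp(\varphi_0+\tau(\zeta))$, where

$$\tau(\zeta)=-\arctan\frac{\zeta\cdot\theta(\varphi_0)}{1+\zeta\cdot\mathbf e}.$$

This function is holomorphic near $0$ and vanishes at $0$. For small $\delta>0$ we therefore have

$$|\zeta|\le\delta,\quad 0\le t\le T,\quad\theta^\perp(t)\parallel\mathbf e+\zeta\quad\Longrightarrow\quad t=t_j+\tau(\zeta)\text{ for some }0\le j\le p-2 .\tag{13}$$

Until $\delta$ is fixed in step 3), all constants are also independent of $\delta$.

*2) The algebra.* Fix $\gamma'\in(\gamma,1)$. We use real, even cutoffs whose derivatives of order $\alpha$ are bounded by $C^{1+|\alpha|}(\alpha!)^{1/\gamma'}$. Let $\chi_0\ne0$ be supported in $|x|\le1/4$. Let $\chi$ equal $1$ on $|x|\le1/2$ and have support in $D$. Let $\psi$ equal $1$ on $|\zeta|\le1$ and have support in $|\zeta|\le2$.

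Put $\rho(x)=\exp\big((\delta N(|x|-1/4)_+)^\gamma\big)$. Let $\mathfrak A$ be the space of profiles $v(x,y)=\sum_{k\in\mathbb Z}v_k(x)e^{iky}$ with finite norm

$$\|v\|_{\mathfrak A}=\sum_{k,\alpha}\frac{(1+|k|)^b}{(\alpha!)^{1/\gamma}}\ \sup_{x\in\mathbb R^2}\rho(x)|\partial^\alpha v_k(x)| .$$

By Leibniz's rule, $\mathfrak A$ is a Banach algebra. It is also a Banach module over the unital algebra $\mathfrak A_1$ defined with $\rho=1$. The coordinates of $\chi(x)x$ belong to $\mathfrak A_1$. Hence $\tilde a(x,t)=a_P(\chi(x)x,t)$ and its reciprocal are entire functions of $t$ with values in $\mathfrak A_1$. It follows that

$$H(v,t)=\tilde a(\cdot,t)\,[\Phi(q^0+v,t)-\Phi(q^0,t)]$$

is an entire map $\mathfrak A^p\times\mathbb C\to\mathfrak A$, with uniform bounds on bounded sets.

Let $M_0$ delete the harmonic $k=0$. For $l\ge1$, let $M_l$ delete that harmonic and multiply each $\hat v_k(\eta)$, $k\ne0$, by

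$$\psi\big(\eta/(\delta N)\big)\,\tau\big(\eta/(kN)\big)^l .$$

These operators preserve real profiles. By Cauchy's estimates, the derivatives of $\psi(\zeta)\tau(\delta\zeta/k)^l$ are bounded by $(C\delta)^lC^{1+|\alpha|}(\alpha!)^{1/\gamma'}$. So $M_l$ acts on each harmonic by convolution with a kernel bounded by

$$C(C\delta)^l(\delta N)^2\exp(-c|\delta Nx|^{\gamma'}).$$

Convolution commutes with derivatives, and $\rho(x)\le\rho(x-x')\exp(|\delta Nx'|^\gamma)$. Since $\gamma<\gamma'$, we conclude that

$$\|M_l\|_{\mathfrak A\to\mathfrak A}\le C(C\delta)^l .\tag{14}$$

*3) The profile equation.* On the real profiles in $\mathfrak A^p$ with zero mean in $y$, define $\mathcal G=(\mathcal G_0,\dots,\mathcal G_{p-1})$ by

$$\mathcal G_j(v)=\sum_{l\ge0}\frac1{l!}\,M_l\,\partial_t^lH(v,t_j).$$

By (14) and Cauchy's estimates, $\mathcal G$ is analytic for small $\delta$, with uniformly bounded second derivative on the unit ball. Moreover $\mathcal G(0)=0$ and $\mathcal G'(0)=W+O(\delta)$. Here $W$ is multiplication by the matrix with rows $\tilde a(x,t_j)\partial_q\Phi(q^0,t_j)$, which has a uniformly bounded inverse by Lemma 2.

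Let $\mathbf u=(0,\dots,0,1)^T$. For small $\delta$ and $\varepsilon$, the inverse function theorem gives a real profile $v$ with

$$\mathcal G(v)=\varepsilon\chi_0\cos y\ \mathbf u,\qquad v=\varepsilon\chi_0\cos y\ W^{-1}\mathbf u+O(\delta\varepsilon+\varepsilon^2)\quad\text{in }\mathfrak A^p.\tag{15}$$

Define

$$v^+(x)=\chi(x)\,v(x,Nx\cdot\mathbf e),\qquad v^-(x)=\chi(x)\,v(x,Nx\cdot\mathbf e+\pi).$$

The $C^j$ bounds follow from $\|v\|_{\mathfrak A}\le C\varepsilon$. The leading term of $v^+-v^-$ is $2\varepsilon\chi_0\cos(Nx\cdot\mathbf e)W^{-1}\mathbf u$, whose norm is at least $c\varepsilon$ for large $N$. Fix $\delta$ and $\varepsilon_0$ so small that the remainder has at most half this size, and take $N_0\ge1/\delta$.

*4) The data.* Let $H_k(x,t)$ be the harmonics of $H(v,t)$. On $|x|\le1/2$, the function $h$ coincides with

$$h^\sharp=2\sum_{k\text{ odd}}H_k(x,t)\,e^{ikNx\cdot\mathbf e}.$$

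Elsewhere both functions are $O(1/\rho)$. So $\|h-h^\sharp\|_{L^1(\mathbb R^2)}\le Ce^{-cN^\gamma}$ for $0\le t\le T$.

The Fourier transform of $h^\sharp$ at $\sigma\theta^\perp(t)$ is $2\sum_{k\text{ odd}}\hat H_k(\eta_k,t)$, where $\eta_k=\sigma\theta^\perp(t)-kN\mathbf e$.

Suppose $|\eta_k|\le\delta N$. By (13), $t=t_j+\tau(\eta_k/(kN))$ with $j\le p-2$. Taylor's formula shows that $\hat H_k(\eta_k,t)$ is the Fourier transform, at $\eta_k$, of the $k$th harmonic of $\mathcal G_j(v)$. By (15), it is zero.

For the other $k$, we use $\int\rho^{-1}dx\le C$. The definition of the norm gives $|\eta^\alpha\hat H_k(\eta,t)|\le B_k(\alpha!)^{1/\gamma}$ for all $\alpha$, with $\sum_kB_k\le C$. Optimizing over $\alpha$ gives $|\hat H_k(\eta,t)|\le CB_ke^{-c|\eta|^\gamma}$.

Altogether $|\widehat{Rh}(t,\sigma)|\le\Delta:=Ce^{-cN^\gamma}$. Also $\|Rh\|_T\le C$ by Lemma 1. Splitting Plancherel's integral at $|\sigma|=1/\Delta$ yields $\|Rh\|_{L^2}^2\le C\Delta$. □

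**Theorem 4:** Let $\mu\in C_c^\infty(\mathbb R^2)$ be known and let $0<T<p\pi$. Then $\omega_T(\varepsilon)/\varepsilon^\alpha\to\infty$ as $\varepsilon\to0$, for every $\alpha>0$. If $\mu$ is constant, or more generally a polynomial, on some disc in $D$, then

$$\omega_T(\varepsilon)=(\log1/\varepsilon)^{-\beta+o(1)} .$$

*Proof:* Fix $x_0\in D$ and let $\mu_J$ be the Taylor polynomial of $\mu$ at $x_0$ of degree $J$. For small $r$, apply Proposition 2 to $P(x)=r\mu_J(x_0+rx)$, with $b\ge\beta$ and amplitude $c_0(r/N)^\beta$. Put

$$q^\pm(x)=q^0+v^\pm((x-x_0)/r).$$

Interpolation between $L^2$ and $H^b$ gives $\|q^\pm-q^0\|_{H^\beta}\le Cc_0$. Thus $q^\pm\in\mathcal P$ if $c_0$ is small.

On the disc $|x-x_0|\le r$, the logarithm of $a(x,t)/a_P((x-x_0)/r,t)$ has derivative $\mu-\mu_J$ in direction $\theta$. This quotient is therefore a bounded function of the line, times $1+O(r^J)$. Hence

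$$\|q^+-q^-\|\ge cr(r/N)^\beta,\qquad\|g_{q^+}-g_{q^-}\|_{L^2}\le C\big(e^{-cN^\gamma}+r^J\big).\tag{16}$$

The term $r^J$ is absent if $\mu=\mu_J$ on the disc.

The difference of the data is supported away from $s=\pm1$. So (2), Lemma 1, and Hölder's inequality give

$$\|g_{q^+}-g_{q^-}\|_T\le C\|g_{q^+}-g_{q^-}\|_{L^2}^{2\beta/(2\beta+1)} .$$

For general $\mu$ take $r=1/N$. The two bounds in (16) become $cN^{-2\beta-1}$ and $CN^{-J}$, where $J$ is arbitrary. This proves the first claim.

If $\mu$ is a polynomial near $x_0$, keep $r$ fixed. The bounds become $cN^{-\beta}$ and $Ce^{-cN^\gamma}$, so $\omega_T(\varepsilon)\ge c(\log1/\varepsilon)^{-\beta/\gamma}$. Since $\gamma<1$ is arbitrary, Theorem 3 completes the proof. □

## VIII. COUNTING STATISTICS

We return to the Poisson process $Y$. The best accuracy available at dose $n$ is

$$r_n(T)=\inf_{\tilde q}\ \sup_{q\in\mathcal P}\ \big(\mathbb E_q\|\tilde q-q\|^2\big)^{1/2},$$

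where the infimum is over all estimators. For static planar tomography the corresponding rate is $n^{-\beta/(2\beta+3)}$ (cf. [4]). As in [14], we estimate Chebyshev coefficients of the data.

**Theorem 5:** Consider model (4) on the class $\mathcal P$, with known $\mu\in C_c^\infty(\mathbb R^2)$.

1) If $T\ge p\pi$, then $cn^{-\beta/(2\beta+3)}\le r_n(T)\le Cn^{-\beta/(2\beta+3)}$ for large $n$.

2) If $0<T<p\pi$, then $n^\alpha r_n(T)\to\infty$ for every $\alpha>0$, and $r_n(T)\le(\log n)^{-\beta+o(1)}$. If in addition $\mu$ is a polynomial on some disc in $D$, then $r_n(T)=(\log n)^{-\beta+o(1)}$.

*Proof:* Let $e_l$ be the orthonormal Legendre polynomials on $[0,T]$. The statistic

$$\tilde c_{dl}=n^{-1}\int U_d(s)e_l(t)\,dY$$

is unbiased for $\int_0^Tc_de_l\,dt$, where $c_d$ are the coefficients of $g_q$. Its variance is at most $C/n$, because $g_q\le C\sqrt{1-s^2}$. Put

$$\tilde g=\frac2\pi\sqrt{1-s^2}\sum_{d,l<N}\tilde c_{dl}\,U_d(s)e_l(t).$$

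Fix an integer $j\ge\beta$. By (2), Jackson's inequality on $[0,T]$, and Lemma 1,

$$\mathbb E\|\tilde g-g_q\|_T^2\le\frac{CN^3}n+C\sum_{d\ge N}(d+1)\|c_d\|_{L^2}^2+\frac C{N^{2j}}\sum_{d<N}(d+1)\|c_d^{(j)}\|_{L^2}^2\le C\Big(\frac{N^3}n+N^{-2\beta}\Big).$$

Take $N=\lceil n^{1/(2\beta+3)}\rceil$. Let $\tilde q$ be the first element of a fixed dense sequence in $\mathcal P$ which minimizes $\|g_{\tilde q}-\tilde g\|_T$ to within $1/n$. The triangle inequality gives

$$\mathbb E\|g_{\tilde q}-g_q\|_T^2\le Cn^{-2\beta/(2\beta+3)} .$$

Theorem 2 now gives the upper bound in 1). For 2), put $\varepsilon=n^{-\beta/(4\beta+6)}$. Markov's inequality gives $\mathbb E\|\tilde q-q\|^2\le\omega_T(\varepsilon)^2+C\varepsilon^2$, and Theorem 3 applies.

For the lower bounds we use the two-point method and Assouad's lemma [22, Ch. 2]. The Kullback–Leibler distance between Poisson processes with intensities $ng$ and $ng'$ is at most $n\int(g-g')^2/g'$. On lines meeting a fixed compact subset of $D$, all data $g_q$, $q\in\mathcal P$, are bounded below. For maps which differ only on such a set, the distance is therefore at most $Cn\|g-g'\|_{L^2}^2$.

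For 2), use the pairs in (16), with $N=n^{1/(2J)}$ in the general case and $N=C(\log n)^{1/\gamma}$ in the polynomial case. The Kullback–Leibler distance stays bounded, so $r_n(T)\ge c\|q^+-q^-\|$. As $J$ and $\gamma<1$ are arbitrary, both lower bounds follow.

For 1), place about $N^2$ disjoint smooth bumps of width $c/N$ and height $c_0N^{-\beta}$ in $|x|\le1/2$. For small $c_0$, adding any subset of them to the coordinate $A_1$ of $q^0$ gives an element of $\mathcal P$. One bump changes $g(t,\cdot)$ by $O(N^{-\beta-1})$ on an interval of length $O(1/N)$. Neighboring hypotheses thus have Kullback–Leibler distance $O(nN^{-2\beta-3})$, which is bounded for $N=\lceil n^{1/(2\beta+3)}\rceil$. Each bump has squared norm $cN^{-2\beta-2}$, so Assouad's lemma gives $r_n(T)^2\ge cN^{-2\beta}$. □

*Remark:* Part 2) applies to every algorithm, including EM with any penalty or stopping rule. It describes the worst case over $\mathcal P$ as the dose grows. It does not exclude useful reconstructions of simple phantoms at a fixed resolution, such as those in [2] and [5].

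## IX. UNKNOWN ATTENUATION

Fix a closed disc $D'\subset D$. Call a pair $(q,\mu)$ *admissible* if

- $q\in C^\infty(\bar D;Q)$, and $\mu$ is smooth and supported in $D'$;
- the vector of rates $(\lambda_1,\dots,\lambda_m)$ is constant neither on $\partial D$ nor on any chord of $D$ which meets $D'$.

The second condition holds, for instance, if $\lambda_1(x)=c+c'|x-x_*|^2$ with $c'\ne0$ and $x_*\ne0$. A varying rate labels photons by their place of origin. It plays a role similar to that of time of flight in PET [7].

With $u$ the flux (7), the difference of the data of two pairs is

$$g^1-g^2=R\big(a^1[f^1-f^2-(\mu^1-\mu^2)u^2]\big).\tag{17}$$

This follows by subtracting the transport equations, as in [21]. The corresponding linearized equation for a perturbation $(\dot q,\dot\mu)$ is

$$R\big(a\,[\partial_q\Phi(q,t)\,\dot q-\dot\mu\,u]\big)=0 .\tag{18}$$

We first show that positivity of the amplitudes makes (18) elliptic.

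**Lemma 5:** Let $(q,\mu)$ be admissible, $x\in D'$, and $0\le\varphi\le\pi$. Suppose $z\in\mathbb R^p$ and $z_0\in\mathbb R$ satisfy $\partial_q\Phi(q(x),t)z=z_0u(x,t)$ for $t=\varphi+j\pi$, $0\le j\le2p+1$. Then $z_0=0$ and $z=0$.

*Proof:* Write

$$P(\zeta)=(1-\zeta)\prod_{l=1}^m\big(\zeta-e^{-2\pi\lambda_l(x)}\big)^2=\sum_{j=0}^pP_j\zeta^j .$$

Multiply the equation at $t=\varphi+2\pi j$ by $P_j$ and sum. The left side vanishes, because it is a combination of $1$, $e^{-\lambda_l(x)t}$, and $te^{-\lambda_l(x)t}$. By (7), the right side is $z_0$ times the integral of

$$\sum_{l=1}^mA_l(y)e^{-\lambda_l(y)\varphi}P\big(e^{-2\pi\lambda_l(y)}\big),$$

with a positive weight, over the points $y$ of the half-chord behind $x$.

Now $P\ge0$ on $(0,1)$. If $z_0\ne0$, every rate at every such $y$ must be one of the rates at $x$. Since the rates are strictly ordered, they are constant on the half-chord. The times $\varphi+\pi+2\pi j$ give the same conclusion on the other half. This contradicts admissibility. So $z_0=0$, and Lemma 2 gives $z=0$. □

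**Lemma 6:** Two admissible pairs with the same data for all $t>0$ are equal. Moreover, let $(q,\mu)$ be admissible and let $(\dot q,\dot\mu)\in L^2(D;\mathbb R^{p+1})$, with $\dot\mu$ supported in $D'$. If (18) holds for almost all $t>0$, then $(\dot q,\dot\mu)=0$.

*Proof:* By Theorem 1 and Lemma 2, it suffices to prove $\mu^1=\mu^2$, respectively $\dot\mu=0$.

*1) Spectral test functions.* Let $\Lambda$ bound the rates. For $\psi\in C^1[0,\Lambda]$, put

$$f_\psi=A_0\psi(0)+\sum_{l=1}^mA_l\psi(\lambda_l),$$

and let $\dot f_\psi$ be its derivative in the direction $\dot q$. An oriented chord is observed at the times $\varphi+2\pi j$, $j\ge0$. By the Weierstrass theorem, the functions $\lambda\mapsto e^{-\lambda(\varphi+2\pi j)}$ span a dense subspace of $C^1[0,\Lambda]$. Hence the data determine $\int af_\psi\,dr$ on every oriented chord, for every $\psi$. Likewise, on almost every chord, (18) remains true when the activity and its perturbation are replaced by $f_\psi$ and $\dot f_\psi$.

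*2) Good chords.* Some rate $\lambda_*$ of the first pair has nonzero tangential derivative on an open arc $\Gamma\subset\partial D$. Let $A_*$ be its amplitude. Consider a chord $x_0+r\theta$, $0\le r\le\ell$, with $x_0\in\Gamma$, and put $\lambda^0=\lambda_*(x_0)$. Call the chord *good* if, for every rate $\lambda_l$ of the pair or pairs in question,

- $\theta\cdot\nabla\lambda_l\ne0$ wherever $\lambda_l=\lambda^0$ on the closed chord;
- $\lambda_l\ne\lambda^0$ at $r=\ell$.

Almost every chord from $\Gamma$ is good. Indeed, extend the rates smoothly beyond $\bar D$. By Sard's theorem, for almost every $x_0\in\Gamma$ the number $\lambda^0$ is a regular value of all rates and of their restrictions to $\partial D$. The level sets are then smooth curves meeting $\partial D$ in finitely many points. By Sard's theorem again, almost every ray from $x_0$ is transversal to them.

Fix a good chord. Take $\psi(\lambda)=\psi_0(\lambda)e^{i\tau\lambda}$, where $\psi_0$ is smooth, equals $1$ near $\lambda^0$, and has sufficiently small support. For smooth $h$, integration by parts gives, as $\tau\to\infty$,

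$$\int_{r'}^\ell hf_\psi\,dr=\frac i\tau\sum_{l=1}^m\frac{hA_l\,\psi_0(\lambda_l)\,e^{i\tau\lambda_l}}{\theta\cdot\nabla\lambda_l}\bigg|_{x_0+r'\theta}+O(\tau^{-2}).\tag{19}$$

This holds uniformly in $r'\in[0,\ell]$ and on all nearby chords. Since the rates are distinct, at most one term is present at $r'=0$.

Put $\varrho(r)=\int_0^r\mu(x_0+r'\theta)\,dr'$. The factor $a$ equals $e^{\varrho(r)-\varrho(\ell)}$ for direction $\theta$, and $e^{-\varrho(r)}$ for direction $-\theta$.

*3) Two pairs.* Apply (19) with $r'=0$ to both orientations. For the first pair, both integrals $\int af_\psi\,dr$ have exact order $1/\tau$, and their ratio tends to $e^{-\varrho^1(\ell)}$. The second pair gives the same integrals. Its leading term must therefore be present too, and the ratio tends to $e^{-\varrho^2(\ell)}$. Thus $\mu^1-\mu^2$ integrates to zero on every good chord.

*4) The linearized equation.* Define $\dot\varrho$ from $\dot\mu$ in the same way as $\varrho$. By Fubini's theorem, the two orientations of (18) read

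$$\int e^{\varrho}\big[\dot f_\psi-(\dot\varrho(\ell)-\dot\varrho)f_\psi\big]dr=0,\qquad\int e^{-\varrho}\big[\dot f_\psi-\dot\varrho f_\psi\big]dr=0 .$$

Subtraction gives

$$\dot\varrho(\ell)\int_0^\ell e^\varrho f_\psi\,dr=2\int_0^\ell\sinh\varrho\ \dot f_\psi\,dr+2\int_0^\ell\dot\mu(x_0+r'\theta)\int_{r'}^\ell\cosh\varrho\ f_\psi\,dr\,dr' .\tag{20}$$

Parametrize $x_0$ by arc length $\alpha$, and $\theta$ by its angle $\varphi$. Multiply (20) by $\chi(\alpha,\varphi)e^{-i\tau\lambda_*(x_0(\alpha))}$, where $\chi$ is any smooth function supported near the good chord, and integrate. By (19), the left side becomes

$$\frac i\tau\iint\chi\,\dot\varrho(\ell)\,\frac{A_*(x_0)}{\theta\cdot\nabla\lambda_*(x_0)}\,d\alpha\,d\varphi+O(\tau^{-2}).\tag{21}$$

On the right, apply (19) to the inner integral of the last term. Up to $O(\tau^{-2})$, we obtain finitely many terms of the form

$$\iiint e^{-i\tau\lambda_*(x_0(\alpha))}\,h(\alpha,\varphi,r)\,X_\tau(x_0+r\theta)\,dr\,d\varphi\,d\alpha .$$

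Here $X_\tau$ is $\dot f_\psi$ or $\tau^{-1}\dot\mu e^{i\tau\lambda_l}$, so $\|X_\tau\|_{L^1(D)}=O(\tau)$. The function $h$ is smooth and independent of $\tau$. We may take it to vanish for small $r$, because $\sinh\varrho$ and $\dot\mu$ vanish there.

For fixed $\alpha$, replace the polar coordinates $(r,\varphi)$ by $x\in D$. For fixed $x$, the amplitude $h/r$ is smooth and compactly supported in $\alpha$, with derivatives bounded uniformly in $x$. The phase has nonzero derivative in $\alpha$. Three integrations by parts show that each term is $O(\tau^{-2})$.

So the integral in (21) vanishes. As $\chi$ is arbitrary, $\dot\varrho(\ell)=0$ on almost every chord from $\Gamma$.

*5) From the arc to all lines.* We use a standard fan-beam argument (cf. [10]). Let $h$ be $\mu^1-\mu^2$ or $\dot\mu$. In complex notation, the Fourier coefficients of $\varphi\mapsto\int_0^\infty h(x_0+r\theta(\varphi))\,dr$ are, up to a constant,

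$$\int_{D'}h(x)\Big(\frac{x-x_0}{|x-x_0|}\Big)^k\frac{dx}{|x-x_0|},\qquad k\in\mathbb Z .$$

They are real analytic in $x_0\in\partial D$ and vanish on $\Gamma$, hence on all of $\partial D$. So the Radon transform of $h$ vanishes, and $h=0$. □

**Theorem 6:** Let $\mathcal K$ be a set of admissible pairs which is compact in the $C^\infty$ topology. There are $T<\infty$ and $C$ such that any two pairs in $\mathcal K$ satisfy

$$\|q^1-q^2\|+\|\mu^1-\mu^2\|\le C\|g^1-g^2\|_T .$$

*Proof:* Otherwise, for each integer $k\ge1$, two pairs violate the estimate with $T=C=k$. We may assume that both sequences converge in $\mathcal K$. The limits have the same data for all times, so by Lemma 6 they equal one pair $(q,\mu)$.

Let $F_k\in L^2(D;\mathbb R^{p+1})$ be the normalized differences. Choose $\chi\in C_c^\infty(D)$ equal to $1$ on $D'$, and put

$$w=a\,(\partial_q\Phi(q,t),\,-\chi u).$$

This row is smooth on $\bar D\times[0,\infty)$. By (12), (17), and Lemma 1, $\|R(wF_k)\|_T\to0$ for every fixed $T$. Lemma 6 shows that every weak limit point of $F_k$ is zero.

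Form a weight $W$ from the rows $w(x,\varphi+j\pi)$, $0\le j\le2p+1$, and the additional row $(0,\dots,0,\operatorname{dist}(x,D'))$. The additional row annihilates $F_k$, so $\mathcal A_WF_k\to0$. The weight has full column rank on $D'$ by Lemma 5, and off $D'$ by Lemma 2. Lemma 4 gives $\|F_k\|\to0$, a contradiction. □

*Remark:* Ellipticity holds after $p+1$ full turns. The scan length in Theorem 6, however, is obtained by compactness and depends on $\mathcal K$. We have not determined its smallest value.

## X. CONCLUSION

With known attenuation, a single rotating head determines exponential tracer kinetics from any scan, whereas monotonicity alone does not determine the activity. For smooth attenuation and the Sobolev classes considered here, the compartmental model with $p$ parameters is Lipschitz stable exactly from $p$ half-turns on. At that angle its minimax rate becomes the static one. Under the conditions of Section IX, a longer scan also replaces the transmission measurement. Scatter, collimator blur, merging rates, and stability for discontinuous parameter maps are not covered.

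## APPENDIX

We recall the facts about orthogonal polynomials used in Section II; see [16] and [18].

The expansion in (2) follows from $\int_{-1}^1\sqrt{1-s^2}\,U_dU_{d'}\,ds=\frac\pi2\delta_{dd'}$. By the classical formula for the finite Hilbert transform, the multiplier $|\sigma|$ maps $\sqrt{1-s^2}\,U_d$, extended by zero, to a function equal to $(d+1)U_d$ on $(-1,1)$. Among functions supported in $[-1,1]$, the $\sqrt{1-s^2}\,U_d$ therefore form a complete orthogonal system for the form $\int|\sigma||\hat h|^2d\sigma$. Their squared norms are $\pi^2(d+1)$. This gives the norm identity in (2).

Let $\Pi_d$ be the projection of $L^2(D)$ onto the polynomials of degree $d$ which are orthogonal to all polynomials of lower degree. The Logan–Shepp identity is

$$\int_0^\pi\Big|\int_DH(x)\,U_d(x\cdot\theta^\perp(t))\,dx\Big|^2dt=\frac{\pi^2}{d+1}\|\Pi_dH\|^2 .\tag{22}$$

The operator $-\operatorname{div}((I-xx^T)\nabla)$ is symmetric on $C^\infty(\bar D)$ and acts as $d(d+2)$ on the range of $\Pi_d$. Hence

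$$\sum_d(d+1)^{2\beta}\|\Pi_dH\|^2\le C\|H\|_{H^\beta(D)}^2\tag{23}$$

for even integers $\beta\ge0$, and by interpolation for all $\beta\ge0$.

*Proof of Lemma 1:* We have $c_d(t)=\int_DH(x,t)U_d(x\cdot\theta^\perp(t))\,dx$. If $H$ is static, this is a trigonometric polynomial of degree at most $d$. The claim then follows from Bernstein's inequality, (22), and (23).

In general, differentiate $j$ times by Leibniz's rule and write

$$\partial_t^lH(\cdot,t)=\partial_t^lH(\cdot,0)+\int_0^T1_{\{\tau<t\}}\,\partial_t^{l+1}H(\cdot,\tau)\,d\tau .$$

Minkowski's inequality reduces each term to the static case with $j-l$ derivatives. □

## REFERENCES

[1] E. V. Arbuzov, A. L. Bukhgeim, and S. G. Kazantsev, "Two-dimensional tomography problems and the theory of A-analytic functions," *Siberian Adv. Math.*, vol. 8, pp. 1–20, 1998.

[2] H. H. Bauschke, D. Noll, A. Celler, and J. M. Borwein, "An EM algorithm for dynamic SPECT," *IEEE Trans. Med. Imag.*, vol. 18, pp. 252–261, 1999.

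[3] J. M. Borwein and W. Sun, "The stability analysis of dynamic SPECT systems," *Numer. Math.*, vol. 77, pp. 283–298, 1997.

[4] L. Cavalier and J.-Y. Koo, "Poisson intensity estimation for tomographic data using a wavelet shrinkage approach," *IEEE Trans. Inform. Theory*, vol. 48, pp. 2794–2802, 2002.

[5] A. Celler, T. Farncombe, C. Bever, D. Noll, J. Maeght, R. Harrop, and D. Lyster, "Performance of the dynamic single photon emission computed tomography (dSPECT) method for decreasing or increasing activity changes," *Phys. Med. Biol.*, vol. 45, pp. 3525–3543, 2000.

[6] M. Courdurier, F. Monard, A. Osses, and F. Romero, "Simultaneous source and attenuation reconstruction in SPECT using ballistic and single scattering data," arXiv:1503.07201, 2015.

[7] M. Defrise, A. Rezaei, and J. Nuyts, "Time-of-flight PET data determine the attenuation sinogram up to a constant," *Phys. Med. Biol.*, vol. 57, pp. 885–899, 2012.

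[8] B. Frigyik, P. Stefanov, and G. Uhlmann, "The X-ray transform for a generic family of curves and weights," *J. Geom. Anal.*, vol. 18, pp. 89–108, 2008.

[9] J. B. Garnett, *Bounded Analytic Functions*. New York: Academic, 1981.

[10] C. Hamaker, K. T. Smith, D. C. Solmon, and S. L. Wagner, "The divergent beam X-ray transform," *Rocky Mountain J. Math.*, vol. 10, pp. 253–283, 1980.

[11] M. Holler, E. Morina, and G. Schramm, "Exact parameter identification in PET pharmacokinetic modeling using the irreversible two tissue compartment model," arXiv:2305.16989, 2023.

[12] S. Holman and P. Richardson, "Simultaneous recovery of attenuation and source density in SPECT," arXiv:2206.10208, 2022.

[13] B. Iskender, M. L. Klasky, and Y. Bresler, "Dynamic tomography reconstruction by projection-domain separable modeling," arXiv:2204.09935, 2022.

[14] I. M. Johnstone and B. W. Silverman, "Speed of estimation in positron emission tomography and related inverse problems," *Ann. Statist.*, vol. 18, pp. 251–280, 1990.

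[15] J.-L. Joly, G. Métivier, and J. Rauch, "Coherent nonlinear waves and the Wiener algebra," *Ann. Inst. Fourier*, vol. 44, pp. 167–196, 1994.

[16] B. F. Logan and L. A. Shepp, "Optimal reconstruction of a function from its projections," *Duke Math. J.*, vol. 42, pp. 645–659, 1975.

[17] J. Maeght and D. Noll, "Resolution in dynamic emission tomography," *SIAM J. Math. Anal.*, vol. 31, pp. 1100–1120, 2000.

[18] F. Natterer, *The Mathematics of Computerized Tomography*. Stuttgart: Teubner, 1986.

[19] R. G. Novikov, "An inversion formula for the attenuated X-ray transformation," *Ark. Mat.*, vol. 40, pp. 145–167, 2002.

[20] H. Rullgård, "Stability of the inverse problem for the attenuated Radon transform with 180° data," *Inverse Problems*, vol. 20, pp. 781–797, 2004.

[21] P. Stefanov, "The identification problem for the attenuated X-ray transform," *Amer. J. Math.*, vol. 136, pp. 1215–1247, 2014.

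[22] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. New York: Springer, 2009.

[23] N. P. Willis and Y. Bresler, "Optimal scan for time-varying tomography. I. Theoretical analysis and fundamental limitations," *IEEE Trans. Image Processing*, vol. 4, pp. 642–653, 1995.
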